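# How many cells must be relaxed for basic moves to connect three-way tables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basic moves connect every fiber of the no-three-way interaction model once the cells in a suitable set $S$ may drop to a suitable value $-q$. We ask how small $S$ can be. For $I\times J\times K$ tables with $3\le I\le J\le K$ and unrestricted depth $q$, we prove that the minimum is $\min\{I+J+K-3,\ IJ-2\}$ whenever $I\ge1000$ or $K\ge IJ-1$. In the remaining cases it is within a factor of three of this value. For $n\times n\times n$ tables and any depth $q\ge180$, the minimum is $n+n^2/q$ up to a factor $e^{O(\sqrt{\log n})}$. The lower bound holds at every depth. It uses fibers with line sums $0$ and $1$ that basic moves cannot cross without negative entries of total size $n^{2-o(1)}$. For such line sums, we show that total size $o(n^2)$ always suffices.

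## 1. Introduction

Exact conditional tests for log-linear models require samples from a fiber, the set of tables sharing the observed sufficient statistics. Diaconis and Sturmfels (1998) showed that a finite set of moves, a Markov basis, connects all fibers of a model. For the no-three-way interaction model, however, these moves can be arbitrarily complicated (De Loera and Onn, 2006).

A common remedy is to keep only the $2\times2\times2$ basic moves and let the chain visit tables with negative entries. One entry equal to $-1$ at a time is enough for Latin squares (Jacobson and Matthews, 1996) and for $2\times J\times K$ tables (Bunea and Besag, 2000). Yoshida and Barnhill (2023, Remark 10) report $3\times4\times6$ examples for which they need three negative cells, and they ask how many suffice in general.

Almendra-Hernández, De Loera and Petrović (2023), hereafter ADP, formalized this approach with two parameters: a set $S$ of cells that may become negative, and a depth $q$. They showed that a poor choice of $S$ can force complicated moves (their Theorem 4.4). They also showed that basic moves fail at every depth for "anti-staircase" sets, which fill two thirds of an $I\times J\times3$ table (their Proposition 4.5).

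These results raise a question that does not seem to have been studied. *If $S$ is chosen well, how small can it be, and how does the answer depend on $q$?* We prove the following.

1. For $3\le I\le J\le K$ and unrestricted depth, $\min\{I+J+K-3,\ IJ-2\}$ cells suffice. This is optimal if $I\ge1000$ or $K\ge IJ-1$; see Theorem 3.2.
2. Some pairs of $n\times n\times n$ tables can be joined only through negative entries of total size $n^{2-o(1)}$. This holds wherever those entries are placed, and even for moves changing $n^{2-o(1)}$ cells; see Theorem 4.1.
3. For $n\times n\times n$ tables and every $q\ge180$, a set of $O(n+n^2/q)$ cells suffices. This is optimal up to a factor $n^{o(1)}$; see Theorem 4.2 and Corollary 4.3.
4. The tables in item 2 have line sums $0$ and $1$. For all such line sums, negative entries of total size $o(n^2)$ suffice; see Theorem 4.4.

Section 2 gives the definitions. Section 3 treats unrestricted depth, and Section 4 treats the trade-off between depth and size. Section 5 describes what our results leave open. The proofs are collected in Appendix A.

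## 2. Tables, relaxed fibers, and connecting sets

An $I\times J\times K$ table has three *factors*, which we regard as disjoint sets of *levels*. A *cell* $c=(i,j,k)$ consists of one level from each factor, and $e_c$ is its unit table. The cells containing a given level form a *slice*. The cells containing two given levels from different factors form a *line*.

The design matrix $A$ of the no-three-way interaction model maps a table to its line sums. The *fiber* of $b$ is the set of nonnegative integer tables $u$ with $Au=b$. A *basic move* is a table
$$(e_i-e_{i'})\otimes(e_j-e_{j'})\otimes(e_k-e_{k'}),\qquad i\ne i',\ j\ne j',\ k\ne k'.$$
The *negativity* of a table is the sum of the absolute values of its negative entries.

**Definition 2.1.** Following ADP, a set of moves is a *$(-q,S)$-Markov basis* if it joins any two tables of any fiber through integer tables $x\ge-q\mathbf 1_S$. We call $S$ *$q$-connecting* if the basic moves form a $(-q,S)$-Markov basis, and *connecting* if this holds for some $q$. We write $s_q(I,J,K)$ for the least size of a $q$-connecting set ($\infty$ if there is none), and $s(I,J,K)$ for the least size of a connecting set.

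**Example 2.2.** Take distinct levels $x_1,x_2,x_3$ of one factor, $y_1,y_2,y_3$ of another, and $z,z'$ of the third. With indices modulo $3$, let
$$u=\sum_{a=1}^3\big(e_{x_ay_az}+e_{x_ay_{a+1}z'}\big),$$
and obtain $v$ by exchanging $z$ and $z'$. Then $Au=Av$. We call this pair a *hexagon*, and the positions $(x_a,y_{a+2})$ its *chords*.

Each chord splits $v-u$ into two basic moves. Depending on their order, the intermediate table has a single $-1$ at that chord, either in slice $z$ or in slice $z'$.

**Remark 2.3.** A set $S$ is connecting as soon as basic moves join any two tables of a fiber through tables that are nonnegative outside $S$. Indeed, it suffices to treat the finitely many elements of a Markov basis, so a single $q$ serves all fibers.

Algebraically, $S$ is connecting exactly when saturating the ideal of basic moves by the variables in $S$ gives the toric ideal of $A$. Saturation by subsets of the variables is a standard tool for computing toric ideals (Hoşten and Sturmfels, 1995; Hemmecke and Malkin, 2005).

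## 3. How small can a connecting set be?

Two familiar normal forms give small connecting sets. The first comes from the lattice basis of basic moves through one cell (see Hara, Aoki and Takemura, 2012). The second is the corner rule for two-way tables.

**Proposition 3.1.** *For $I,J,K\ge2$, the following sets are connecting:*

(a) *the three lines through $(1,1,1)$, without $(1,1,1)$ itself;*

(b) *the slice $k=K$, without its corners $(1,1,K)$ and $(I,J,K)$.*

These sets have $I+J+K-3$ and $IJ-2$ cells. For large tables of any shape, the smaller of the two is optimal.

**Theorem 3.2.** *Let $3\le I\le J\le K$. Then*
$$\min\{K-1,\ IJ-2\}\ \le\ s(I,J,K)\ \le\ \min\{I+J+K-3,\ IJ-2\}.$$
*If $I\ge1000$ or $K\ge IJ-1$, then $s(I,J,K)$ equals the upper bound.*

The two bounds always differ by at most a factor of three. We have not optimized the constant $1000$, but some hypothesis is needed for equality.

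**Example 3.3.** For $3\times3\times3$ tables the upper bound is $6$, yet
$$S=\{(1,1,1),(1,2,2),(2,1,2),(2,2,1)\}$$
is connecting. In this format, basic moves and hexagons form a Markov basis (Aoki and Takemura, 2003). Every $3\times3$ permutation matrix meets the top left $2\times2$ block. Hence every hexagon has a chord cell, in one of its two slices, inside the cube $\{1,2\}^3$.

One basic move lowers the cells of $S$ and raises the other four cells of this cube. After it, the chord cell can lend the unit required in Example 2.2. We cross the hexagon and then undo the first move.

## 4. Trading depth for size

Theorem 3.2 places no limit on the depth. We now fix $q$ and consider cubic tables, writing $s_q(n)=s_q(n,n,n)$.

### 4.1 How negative must a path become?

**Theorem 4.1.** *There is a constant $C$ such that the following holds for all sufficiently large $n$, with $L=n^2e^{-C\sqrt{\log n}}$. There are $n\times n\times n$ tables $u,v$ in one fiber, with all line sums in $\{0,1\}$, that have this property: every sequence of integer tables from $u$ to $v$ that preserves the line sums, and changes at most $L$ cells per step, contains a table of negativity at least $L$.*

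In the setting of Yoshida and Barnhill, one must therefore allow at least $n^{2-o(1)}$ cells to equal $-1$ simultaneously. Moreover, if $q|S|<L$, then every $(-q,S)$-Markov basis contains a move with more than $L$ nonzero entries. Theorem 4.4 of ADP obtains complicated moves for a specially constructed $S$, whereas this conclusion holds for every $S$ below the stated size.

The tables $u$ and $v$ are the black and white triangles of a triangulated surface whose graph contains no other triangles. Using Behrend's (1946) sets to exclude unwanted triangles is due to Ruzsa and Szemerédi (1978), and we use the coloring form of Chandra, Furst and Lipton (1983). Graphs with $n^{2-\varepsilon}$ edges whose neighborhoods are cycles were constructed by Seress and Szabó (1995). The additional property we need is that the surface expands.

### 4.2 Can this bound be attained?

**Theorem 4.2.** *Let $n\ge4$.*

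(a) *The set in Proposition 3.1(a), of size $3n-3$, is $15n$-connecting.*

(b) *For every $q\ge180$, we have $s_q(n)\le6n+1170\,n^2/q$.*

The set in (b) is explicit: it consists of the lines through the cells of a path along the main diagonal. The proof adapts the constraint-dropping method of Beck and Fiala (1981) to round a whole path of real tables. The rounding error is then spread over the relaxed lines.

A $q$-connecting set permits negativity at most $q|S|$. Theorems 3.2, 4.1 and 4.2 therefore give the trade-off.

**Corollary 4.3.** *For all sufficiently large $n$ and all $q\ge180$,*
$$\max\Big\{3n-3,\ \frac{n^2}{q}\,e^{-C\sqrt{\log n}}\Big\}\ \le\ s_q(n)\ \le\ 6n+1170\,\frac{n^2}{q}.$$
*The lower bound holds for every $q\ge1$. If $n\ge1000$ and $q\ge15n$, then $s_q(n)=3n-3$.*

### 4.3 Is the subpolynomial loss necessary?

In Theorem 4.1, the factor $e^{-C\sqrt{\log n}}$ cannot be replaced by a constant.

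**Theorem 4.4.** *Let $\varepsilon>0$, and let $n$ be sufficiently large in terms of $\varepsilon$. In any $n\times n\times n$ fiber with all line sums in $\{0,1\}$, basic moves join any two tables through tables of negativity at most $\varepsilon n^2$.*

For these fibers, the worst-case negativity thus lies between $n^2e^{-C\sqrt{\log n}}$ and $o(n^2)$. These are the classical bounds in the $(6,3)$-problem of Ruzsa and Szemerédi.

## 5. Discussion

For large cubic tables and depths from $180$ to $15n$, the least possible product $q|S|$ is $n^{2-o(1)}$. Beyond that range, extra depth saves no cells. These statements concern irreducibility only, and they give no bound on mixing times.

Our upper bound does not cover depths below $180$, including the depth one of ADP's Problem 5.1. Two further questions are left unanswered by our methods.

**Problem 5.1.** What is $s(I,J,K)$ when $3\le I<1000$ and $I\le J\le K<IJ-1$? The case $I=3$ is of particular interest, since it already exhibits the complexity found by De Loera and Onn.

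**Problem 5.2.** Is $s_q(n)=o(n^2)$ for some fixed $q$? Theorem 4.4 points in this direction, but it treats only line sums $0$ and $1$, and it does not keep the depth bounded.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.1

By Remark 2.3, it suffices to reduce every table to a normal form determined by its line sums, staying nonnegative outside $S$.

(a) While some cell $(i,j,k)$ with $i,j,k\ge2$ is positive, subtract $(e_i-e_1)\otimes(e_j-e_1)\otimes(e_k-e_1)$. This lowers only that cell and three cells of $S$. The process ends at a table vanishing on all cells with $i,j,k\ge2$. The line sums then determine, in turn, the entries with one, two and three coordinates equal to $1$.

(b) Suppose a slice $k<K$ has positive entries at $(i,j)$ and $(i',j')$, with $i<i'$ and $j<j'$. Move one unit from each to $(i,j')$ and $(i',j)$, and make the opposite change in slice $K$. This basic move never lowers $(1,1,K)$ or $(I,J,K)$. It decreases $\sum_{k<K}\sum_{i,j}ij\,x_{ijk}$, so the process ends.

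In a final slice $k<K$, the entry $(1,J)$ is the smaller of its row sum and its column sum, since otherwise another step would apply. Deleting the exhausted row or column and repeating shows that the line sums determine this slice. They then determine slice $K$. ∎

### A.2 Proof of Theorem 3.2

The upper bound is Proposition 3.1. For the lower bounds, let $S$ be $q$-connecting. Then for $u,v$ in one fiber, basic moves join $u+q\mathbf 1_S$ to $v+q\mathbf 1_S$ through nonnegative tables. All paths in this subsection are of this kind.

Call two levels *adjacent*, or *neighbors*, if some cell of $S$ contains both. Let $X,Y,Z$ denote the factors in any order. We view the slice of $z\in Z$ as a matrix with rows $X$ and columns $Y$. Let $Y_z$ be the set of neighbors of $z$ in $Y$, and let $X^z$ be the set of levels of $X$ that have a neighbor in $Y_z$.

**Lemma A.1.** *The set $(X\setminus X^z)\times(Y\setminus Y_z)$ does not contain three disjoint nonadjacent pairs.*

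*Proof.* Suppose it does, and use these pairs as the chords of a hexagon on $z$ and any other level $z'$. No $x_a$ is adjacent to $z$, because every neighbor of $z$ in $X$ lies in $X^z$. Along a path, each row $x_a$ and each column $y_a$ of slice $z$ therefore has sum $1$.

The columns of this slice outside $Y_z\cup\{y_1,y_2,y_3\}$ have sum zero. The line through $x_a$ and $y$ also has sum zero if $y\in Y_z$ or if $(x_a,y)$ is a chord. So the unit in row $x_a$ is always in column $y_a$ or $y_{a+1}$.

The three units occupy distinct columns. They therefore form either the matching $\{(x_a,y_a)\}$ or the matching $\{(x_a,y_{a+1})\}$. These differ in three rows, while a basic move changes at most two rows of a slice. The hexagon cannot be crossed, a contradiction. ∎

**Lemma A.2.** *If two levels $z,z'\in Z$ lie in no cell of $S$, then $|S|\ge|X||Y|-2$.*

*Proof.* Suppose $(x_1,y_1)$ and $(x_1,y_2)$ are distinct nonadjacent pairs. Choose further levels $x_2,x_3,z''$ and put
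$$u=e_{x_1y_1z}+e_{x_2y_2z}+e_{x_1y_2z'}+e_{x_3y_1z'}+e_{x_2y_1z''}+e_{x_3y_2z''}.$$
Exchanging $y_1$ and $y_2$ gives a table $v$ in the same fiber.

Along a path, the slices $z$ and $z'$ are permutation matrices on the columns $y_1,y_2$, with rows $\{x_1,x_2\}$ and $\{x_1,x_3\}$ respectively. The lines through $(x_1,y_1)$ and $(x_1,y_2)$ have sum $1$, so the two slices use different columns in row $x_1$. Hence they must change in the same step. This is impossible, because a basic move uses the same two rows in both of its slices.

By symmetry in $X$ and $Y$, the nonadjacent pairs in $X\times Y$ are pairwise disjoint. By Lemma A.1 there are at most two of them. Each adjacent pair requires its own cell of $S$. ∎

Lemma A.2 gives $|S|\ge\min\{K-1,IJ-2\}$, which also settles the case $K\ge IJ-1$. From now on let $I\ge1000$, and suppose for a contradiction that
$$|S|\le\min\{I+J+K-4,\ IJ-3\}.$$

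**Step 1. Between any two factors, at most $1/50$ of the pairs are adjacent.**

Since $|S|\le3K$, this is clear when one of the two factors is the third. For the first two factors, it suffices to show that at most $20J$ pairs are adjacent.

Let $S_k=\{(i,j):(i,j,k)\in S\}$, and call $k$ *rich* if $|S_k|\ge2$. By Lemma A.2, at most one $S_k$ is empty. Hence
$$\sum_{k\text{ rich}}|S_k|\le2\sum_{k\text{ rich}}(|S_k|-1)\le2(|S|-K+1)<4J.$$
Let $H$ be the union of the sets $S_k$ with $k$ rich. Call a row *heavy* if it contains more than $J/4$ positions of $H$. There are at most $15$ heavy rows.

We claim that at most one $S_k$ is a single position in a row that is not heavy. This bounds the number of adjacent pairs by $4J+15J+1\le20J$.

Suppose instead that $S_k=\{(i_0,j_0)\}$ and $S_{k'}=\{(i_0',j_0')\}$, where $k\ne k'$ and neither row is heavy. At least half of all rows contain at most $8J/I$ positions of $H$. Choose three such rows other than $i_0,i_0'$. Next choose three columns, other than $j_0,j_0'$, that contain no position of $H$ in the chosen rows or in rows $i_0,i_0'$. This is possible because $24J/I+J/2+2\le J-3$. Place a hexagon on these rows and columns, in slices $k$ and $k'$.

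We show by induction along a path that the rich slices stay supported in $H$, and that all other slices stay unchanged. A basic move acts on a rectangle of four positions. It lowers one diagonal in one slice and the other diagonal in a second slice.

- A slice that is neither rich nor one of $k,k'$ has at most one positive position, so it cannot take part.
- If slice $k$ gives up two hexagon positions, the other diagonal contains a chord. If it gives up $(i_0,j_0)$ and a hexagon position $(i,j)$, the other diagonal contains $(i_0,j)$. In both cases that position is zero in slice $k'$ and in every rich slice. So $k$ cannot take part, and by symmetry neither can $k'$.
- A move between two rich slices has all four of its positions in $H$.

Thus the hexagon cannot be crossed, which proves the claim.

**Step 2. Levels in few cells have neighbors of high degree.**

Call a level a *hub* if it is adjacent to at least one fifth of some other factor. By Step 1, hubs make up at most $\frac1{10}+\frac1{10}=\frac15$ of each factor.

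Let $z\in Z$ lie in at most two cells of $S$, so that $|Y_z|\le2$. By Lemma A.1 and König's theorem, at most two levels cover all nonadjacent pairs in $(X\setminus X^z)\times(Y\setminus Y_z)$. Therefore
$$(|X\setminus X^z|-2)(|Y|-4)\le|X||Y|/50,$$
which gives $|X^z|\ge0.96|X|$. Consequently:

$(*)$ The set $Y_z$ contains a hub. If it contains only one, that hub is adjacent to at least $0.76|X|$ levels of $X$.

This holds for every ordering of the factors.

**Step 3. Discharging.**

Give each cell of $S$ one unit of charge. The cell divides it equally among its non-hub levels, or among its three levels if all are hubs. A non-hub thus receives $\frac13$, $\frac12$ or $1$ from a cell with $0$, $1$ or $2$ hubs.

Consider a non-hub lying in $d$ cells of $S$, which together contain $t$ hubs, counted with multiplicity. If $d\ge3$, it receives at least $d/3+t/6\ge1+t/6$. If $d\le2$, then $(*)$ gives $t\ge2$, and the possibilities are as follows.

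| Hubs in each of its cells | $(2)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|---|
| Charge received | $1$ | $1$ | $4/3$ | $3/2$ | $2$ |

Call the level *tight* in the first two cases. By $(*)$, a tight level has exactly one hub neighbor in each other factor. Every non-hub that is not tight has charge at least $1+t/6$. Let it pass $1/6$ to each hub in each of its cells. All non-hubs now have charge at least $1$.

Call a hub *poor* if its final charge is less than $1$. A poor hub has at most five neighbors that are neither hubs nor tight. It lies in at least $200$ cells of $S$, and each such cell without a tight level brings it at least $1/6$. So it has a tight neighbor.

Let $y\in Y$ be poor, with a tight neighbor in $Z$, say. By $(*)$, it has at least $0.76|X|-0.2|X|-5>|X|/2$ tight neighbors in $X$. Applying $(*)$ to one of these shows in the same way that it has more than $|Z|/2$ tight neighbors in $Z$.

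Two poor hubs in one factor would therefore share a tight neighbor, which is impossible. So all but at most three levels have charge at least $1$. This gives $|S|\ge I+J+K-3$, a contradiction. ∎

### A.3 Proof of Theorem 4.1

Let $p$ be a large prime. We use two known facts.

**Expanders** (Margulis, 1973; Gabber and Galil, 1981; see Hoory, Linial and Wigderson, 2006, §8). There are an absolute constant $c_0>0$ and affine bijections $g_1,\dots,g_4$ of $\mathbb F_p^2$ such that every $U\subseteq\mathbb F_p^2$ satisfies
$$\sum_{a=1}^4|g_aU\,\triangle\,U|\ge c_0\min\{|U|,\ p^2-|U|\}.$$

**Progression-free colorings.** There is a coloring $\chi$ of $\mathbb F_p$ with $e^{O(\sqrt{\log p})}$ colors in which no triple $t-d,t,t+d$ with $d\ne0$ is monochromatic. It is obtained by covering $\mathbb F_p$ with random translates of Behrend's progression-free subset of $[1,p/2)$, which has size $pe^{-O(\sqrt{\log p})}$.

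**Step 1. An expanding surface.**

Fix the barycentric subdivision $B$ of a triangulated closed orientable surface of genus four. Its vertices have three types, and each triangle has one vertex of each type. Any three pairwise adjacent vertices span a triangle. The orientation makes the triangles black and white, with one of each on every edge.

The group $\pi_1(B)$ maps onto the free group of rank four, so it acts on $\mathbb F_p^2$ through $g_1,\dots,g_4$. Let $\Sigma$ be the corresponding covering surface. Its vertices are pairs $(\beta,\xi)$, with $\beta$ a vertex of $B$ and $\xi\in\mathbb F_p^2$. The edges over $\beta\beta'$ join $(\beta,\xi)$ to $(\beta',g_{\beta\beta'}\xi)$, for an affine bijection $g_{\beta\beta'}$. Let $N\ge p^2$ be the number of triangles of $\Sigma$.

We claim that if $W$ is a set of triangles of $\Sigma$, and $w$ edges separate $W$ from its complement, then
$$w\ge c_1\min\{|W|,\ N-|W|\}\tag{1}$$
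for an absolute constant $c_1>0$.

A walk of length $l$ through edge-adjacent triangles of $B$ gives a bijection from the lifts of its first triangle to the lifts of its last. This bijection changes membership in $W$ for at most $lw$ lifts. Fix a triangle $f_0$ of $B$, and let $U\subseteq\mathbb F_p^2$ index its lifts in $W$. Four fixed closed walks representing $g_1,\dots,g_4$ show that $\min\{|U|,p^2-|U|\}=O(w)$. Fixed walks from $f_0$ to the other triangles of $B$ then give (1).

**Step 2. Placing the surface in a table.**

Choose a nonzero linear form $\phi_\beta$ on $\mathbb F_p^2$ for each vertex of $B$. We require that, for every edge $\beta\beta'$, the linear parts of $\phi_\beta$ and $\phi_{\beta'}\circ g_{\beta\beta'}$ are independent. A greedy choice works for large $p$, since each neighbor excludes one of $p+1$ directions. Call $\phi_\beta(\xi)$ the *value* of $(\beta,\xi)$. An edge over $\beta\beta'$ is determined by the values of its ends.

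For each triangle $f$ of $B$, the three values on a lift of $f$ are affine functions on $\mathbb F_p^2$ with pairwise independent linear parts. We can therefore index these lifts by $(\sigma,\tau)\in\mathbb F_p^2$ so that the three values are bijective functions of $\sigma$, $\tau$ and $\sigma+\tau$. Give the lift $(\sigma,\tau)$ the *label* $\chi(\sigma-\tau)$.

Assign to each vertex $(\beta,\xi)$ a level, in the factor given by the type of $\beta$. This level records three things:

- the vertex $\beta$;
- the value $\phi_\beta(\xi)$;
- for each triangle $f\ni\beta$, the label of the lift of $f$ through $(\beta,\xi)$.

Since $B$ is fixed, at most $pe^{C_1\sqrt{\log p}}$ levels are used, for a constant $C_1$. Distinct edges of $\Sigma$ map to distinct lines, and hence distinct triangles map to distinct cells.

We claim that *a cell whose three lines are images of edges is the image of a triangle*. The three vertices of $B$ recorded by its levels are pairwise adjacent, so they span a triangle $f$. Each of the three edges lies in a lift of $f$. Any two of these lifts share a level of the cell, so they have the same label and agree in the corresponding value. They therefore have the form
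$$(\sigma,\tau),\qquad(\sigma,\tau+d),\qquad(\sigma+d,\tau).$$
Equality of their labels forces $d=0$, proving the claim.

Let $u$ and $v$ be the indicator tables of the images of the black and the white triangles. Both have sum $1$ on the images of edges and sum $0$ on all other lines. Given a large $n$, choose $p$ between $\frac12ne^{-C_1\sqrt{\log n}}$ and $ne^{-C_1\sqrt{\log n}}$, and pad the tables with zeros to format $n\times n\times n$.

**Step 3. Bounding the negativity.**

Let $x$ be an integer table with $Ax=Au$ and negativity $D$. Call a cell *foreign* if it is not the image of a triangle. By Step 2, each foreign cell lies on a line of sum zero. On such a line the positive mass equals the negative mass. So the foreign cells carry positive mass at most $3D$, and absolute mass at most $4D$.

The line of an edge of $\Sigma$ contains exactly two cells that are not foreign: its black triangle $f$ and its white triangle $f'$. A foreign cell lies on at most two such lines. Hence $x_f+x_{f'}=1$ for all but at most $8D$ edges.

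Let $W(x)$ consist of the black triangles with $x_f\le0$ and the white triangles with $x_{f'}\ge1$. An edge with $x_f+x_{f'}=1$ does not separate $W(x)$ from its complement. By (1),
$$8D\ge c_1\min\{|W(x)|,\ N-|W(x)|\}.$$
Now $W(u)$ is empty, and $W(v)$ contains every triangle. If each step changes at most $N/2$ cells, some table of the sequence has $N/4\le|W(x)|\le3N/4$. Its negativity is at least $c_1N/32$. The theorem follows on choosing $C$ so that $L\le\min\{1/2,\ c_1/32\}\,N$. ∎

### A.4 Proof of Theorem 4.2

Fix $u,v$ in the fiber of $b$. For a real table $y$ and a level $\ell$, the *shortfall* $d_\ell(y)$ is the sum of $u-y$ over the slice of $\ell$. A *packing* is a nonnegative integer table $x$ with $Ax\le b$. Let $E=\{2,\dots,n\}^3$, write $y(E)$ for the sum of $y$ over $E$, and put $\mu=\max\{u(E),v(E)\}$.

We first join $u$ to $v$ by packings. We then restore the line sums using the relaxed cells.

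**Lemma A.3.** *For $n\ge4$, there is a sequence of packings from $u$ to $v$, each step adding or removing one unit in one cell, in which every packing $x$ has $x(E)\le\mu$ and all shortfalls at most $15n$.*

*Proof.* A *cube* is a set $Q=\{y:x\le y\le x+\mathbf 1_F\}$, where $x$ is a nonnegative integer table and $F$ is a set of cells. Write $\partial Q$ for its relative boundary. A level $\ell$ is *safe* for $Q$ if $d_\ell(x)\le15n$, and $Q$ is safe if all levels are. Define the polytope
$$P_Q=\{y\in Q:\ Ay\le b,\ \ y(E)\le\mu,\ \ d_\ell(y)=0\text{ for all unsafe }\ell\}.$$
A level that is safe for $Q$ is safe for each face $Q'$ of $Q$. Hence $P_Q\cap Q'\subseteq P_{Q'}$.

*Claim: if $Q$ is unsafe and $P_Q\ne\emptyset$, then $P_Q\cap\partial Q$ is connected.*

Let $h\ge1$ be the number of unsafe levels. Let $F_1$ be the set of cells of $F$ containing an unsafe level, and put $F_0=F\setminus F_1$. Since $P_Q\neq\emptyset$, each unsafe slice contains more than $15n$ cells of $F$. So $|F_1|>5nh$.

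Let $P'$ be a face of $P_Q$ obtained by fixing integer values on $F_0$. Suppose $y\in P'$ has no integer coordinate in $F_1$. We count the constraints that are tight at $y$.

- At most $2nh$ lines lie in unsafe slices. All of them are tight, and their equations imply the equations $d_\ell(y)=0$.
- Any other tight line that meets $F_1$ contains at least two cells of $F_1$, by integrality. Each cell of $F_1$ lies on at most one such line. So there are at most $|F_1|/2$ of them.
- There is one constraint on $y(E)$.

The smallest face of $P'$ containing $y$ thus has dimension at least
$$|F_1|/2-2nh-1>nh/2-1\ge1.$$
Consequently, every point on a vertex or an edge of $P'$ has an integer coordinate in $F_1$.

If $F_0=\emptyset$, it follows that the vertices and edges of $P_Q$ lie in $\partial Q$. They form a connected graph. The set $P_Q\cap\partial Q$ is a union of faces of $P_Q$, each of which contains a vertex, so it is connected.

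If $F_0\ne\emptyset$, note that lowering coordinates in $F_0$ within $Q$ preserves $P_Q$. Let $P^0$ be the convex subset of $P_Q\cap\partial Q$ on which $y$ agrees with $x$ on $F_0$. We join any $y\in P_Q\cap\partial Q$ to $P^0$ inside $P_Q\cap\partial Q$. If $y$ has an integer coordinate in $F_1$, we simply lower all coordinates in $F_0$. Otherwise $y_c$ is an integer for some $c\in F_0$. Keeping $y_c$ fixed, we lower the other coordinates in $F_0$ and move to a vertex of the resulting face $P'$. This vertex has an integer coordinate in $F_1$, so the previous case applies. The claim follows.

Now consider polygonal paths from $u$ to $v$ in $\bigcup_QP_Q$. The segment $[u,v]$ is one. A path *visits* $Q$ when it lies in the relative interior of $Q$, and it then lies in $P_Q$. The endpoints $u$ and $v$ are safe cubes of dimension zero.

Suppose the path visits an unsafe cube, and let $Q$ be one of largest dimension. Every cube having $Q$ as a proper face is also unsafe, so it is not visited. Each visit to $Q$ therefore begins and ends in $P_Q\cap\partial Q$. By the claim, we can replace these visits by polygonal paths in $P_Q\cap\partial Q$. This removes $Q$ and introduces only cubes of smaller dimension. After finitely many replacements, all visited cubes are safe.

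Along the final path, each table $\lfloor y\rfloor$ is a packing satisfying the required bounds. Of two successively visited cubes, one is a face of the other. So successive values of $\lfloor y\rfloor$ are comparable entrywise, and we interpolate between them one unit at a time. ∎

Call a nonnegative integer vector $\gamma$, indexed by lines, *balanced* if the two families of lines in each slice have the same total. This total $\gamma_\ell$ is the *degree* of the level $\ell$. For a packing $x$, the vector $b-Ax$ is balanced, with degrees $d_\ell(x)$.

For a cell $\pi=(i_0,j_0,k_0)$, called a *pivot*, define
$$\begin{aligned}R_\pi\gamma={}&\sum_{i,j}\gamma_{ij}e_{ijk_0}+\sum_{i,k}\gamma_{ik}e_{ij_0k}+\sum_{j,k}\gamma_{jk}e_{i_0jk}\\&-\sum_i\gamma_ie_{ij_0k_0}-\sum_j\gamma_je_{i_0jk_0}-\sum_k\gamma_ke_{i_0j_0k}+\Big(\sum_i\gamma_i\Big)e_\pi.\end{aligned}\tag{2}$$
This is additive in $\gamma$, and summing along lines gives $AR_\pi\gamma=\gamma$. Its negative terms lie on the three lines through $\pi$. For a cell $c=(i,j,k)$,
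$$e_c-R_\pi Ae_c=(e_i-e_{i_0})\otimes(e_j-e_{j_0})\otimes(e_k-e_{k_0}),\tag{3}$$
which is a basic move or zero.

**Lemma A.4.**

(a) *Let $\gamma$ be balanced with degrees at most $r$, and let $\pi,\pi'$ differ in one coordinate. Then basic moves join $R_\pi\gamma$ to $R_{\pi'}\gamma$ through tables that are at least $-3r$ on the lines through $\pi$ or $\pi'$, and nonnegative elsewhere.*

(b) *For positive integers $t,r$, a balanced vector with degrees at most $tr$ is a sum of $t$ balanced vectors with degrees at most $r$.*

*Proof.* (a) By symmetry, let $\pi'=(i_0,j_0,k_0')$. The terms of (2) that depend on $k_0$ add up to
$$\sum_{i,j}\gamma_{ij}\,(e_i-e_{i_0})\otimes(e_j-e_{j_0})\otimes e_{k_0}.$$
Replace $k_0$ by $k_0'$ in this sum, one unit at a time. Each change is a basic move or zero. Throughout, the negative terms lie on the five lines through $\pi$ or $\pi'$. Each of these lines contributes at least $-r$ to each of its cells, and a cell lies on three lines.

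(b) Orient the lines cyclically as $i\to j$, $j\to k$ and $k\to i$. The vector becomes a square matrix indexed by all levels, whose row and column sums are the degrees. Add a diagonal matrix to make all these sums $tr$. By König's theorem, the result is a sum of $tr$ permutation matrices. Group them $r$ at a time and delete the diagonals. ∎

*Proof of Theorem 4.2(a).* Let $\pi=(1,1,1)$, and replace each packing $x$ in Lemma A.3 by
$$\tilde x=x+R_\pi(b-Ax).$$
By (3), this is a path of basic moves from $u$ to $v$. By (2), it is nonnegative off the lines through $\pi$, and at least $-15n$ on those lines away from $\pi$.

It remains to check the entry at $\pi$. The moves (3) preserve $\tilde x_\pi+\tilde x(E)$, and $\tilde x(E)=x(E)\le\mu$. Hence
$$\tilde x_\pi=u_\pi+u(E)-x(E)=v_\pi+v(E)-x(E)\ge0.\qquad∎$$

*Proof of Theorem 4.2(b).* Put $r=\lfloor q/12\rfloor$ and $m=\lceil15n/r\rceil$. Since $q\ge180$, we have $r\ge15$ and $r\ge q/13$. In particular $m\le n$. Let $S$ be the union of all lines through the chain of pivots
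$$(1,1,1),\ (1,1,2),\ (1,2,2),\ (2,2,2),\ \dots,\ (m,m,m).$$
There are $6m-3$ such lines, so $|S|\le6mn\le6n+1170n^2/q$.

Write $\pi_t=(t,t,t)$. We follow the packings of Lemma A.3, representing each packing $x$ by a table
$$x+\sum_{t=1}^mR_{\pi_t}\delta_t,\qquad\text{where }\ \sum_{t=1}^m\delta_t=b-Ax\tag{4}$$
and each $\delta_t$ is balanced with degrees at most $r$. For $x=u$ and $x=v$, all $\delta_t$ vanish and (4) equals $x$.

Consider a step from $x$ to $x'=x\pm e_c$. We choose a set $T$ of at most three indices.

- If $x'=x+e_c$, choose for each line through $c$ an index $t$ such that $\delta_t$ is positive on that line.
- If $x'=x-e_c$, choose for each level $\ell$ of $c$ an index $t$ such that $\delta_t$ has degree less than $r$ at $\ell$. One exists because $d_\ell(x)<15n\le mr$.

In both cases, $\sum_{t\in T}\delta_t\mp Ae_c$ is balanced with degrees at most $|T|r$. By Lemma A.4(b), it equals $\sum_{t\in T}\delta_t'$, where each $\delta_t'$ is balanced with degrees at most $r$.

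Use Lemma A.4(a) to carry the vectors $\delta_t$, for $t\in T$, along the chain to $\pi_1$. By additivity, the move (3) at $\pi_1$ then replaces $x$ by $x'$ and these vectors by the $\delta_t'$. Carry each $\delta_t'$ back to $\pi_t$. The result has the form (4) for $x'$.

All tables on the way are nonnegative outside $S$. Lines through different pivots $\pi_t$ are disjoint, so the terms with $t\notin T$ together contribute at least $-3r$ to any cell. The terms with $t\in T$ together contribute at least $-9r$. Every entry is therefore at least $-12r\ge-q$. ∎

### A.5 Proof of Theorem 4.4

A *fractional packing* of a graph gives its triangles nonnegative weights, with total load at most $1$ on each edge. We use two facts about graphs on $3n$ vertices, with error terms that are uniform over all such graphs.

- **Removal lemma** (Ruzsa and Szemerédi, 1978). If there are $o(n^3)$ triangles, then some set of $o(n^2)$ edges meets them all.
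- **Packing theorem** (Haxell and Rödl, 2001). If there is a fractional packing of total weight $w$, then there are $w-o(n^2)$ edge-disjoint triangles.

Let $G$ be the tripartite graph on the levels whose edges are the lines of sum $1$. Tables $u,v$ of the fiber are decompositions of $G$ into $N\le n^2$ triangles. Packings are sets of edge-disjoint triangles of $G$.

Fix a pivot $\pi$. If a packing $x$ has $N-d$ triangles, then by (2) the table $x+R_\pi(b-Ax)$ has negativity at most $3d$. By (3), it suffices to prove the following for each fixed integer $m$: we can pass from $u$ to $v$, adding or removing one triangle at a time, through packings of size at least $N-2n^2/m-o(n^2)$.

**Step 1. A fractional packing with small weights.**

Put $\eta=n^{-1/2}$. Let $y$ have maximum total weight among fractional packings with all $y_c\le\eta$. By linear programming duality, there are edge weights $\alpha_f\ge0$ such that
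$$\sum_cy_c=\sum_f\alpha_f+\eta\sum_c\max\{0,\,1-\alpha(c)\},$$
where $\alpha(c)$ is the sum over the edges of $c$. The left side is at most $n^2$.

Fix an integer $h$, and round $\alpha$ up to multiples of $1/h$, obtaining $\alpha'$. A triangle with $\alpha'(c)<1$ has $1-\alpha(c)\ge1/h$. So there are at most $hn^{5/2}$ such triangles.

For each triple of rounded weights with sum less than $1$, take the subgraph whose three types of edges have these respective weights. All its triangles have $\alpha'(c)<1$. Applying the removal lemma to these boundedly many subgraphs gives $o(n^2)$ edges meeting every triangle with $\alpha'(c)<1$.

The triangles of $u$ are edge-disjoint, so all but $o(n^2)$ of them have $\alpha'(c)\ge1$. Thus
$$\sum_cy_c\ge\sum_f\alpha_f\ge N-3n^2/h-o(n^2).$$
As $h$ is arbitrary, $y$ has weight $N-o(n^2)$. We now set $y_c=0$ on the triangles of $u$ and $v$, which loses at most $2\eta n^2$.

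**Step 2. A common refinement.**

Color the triangles of $u$, and separately those of $v$, independently and uniformly with $m$ colors. Each edge inherits a pair of colors $(\sigma,\tau)$. This partitions $G$ into graphs $G_{\sigma\tau}$.

A triangle with $y_c>0$ has its edges in three different triangles of $u$ and in three different triangles of $v$. So it lies in a single $G_{\sigma\tau}$ with probability $m^{-4}$. Put $y_c'=m^4y_c$ when this happens, and $y_c'=0$ otherwise.

Fix an edge $f$ and condition on its two colors. Its load $\sum_{c\ni f}y_c'$ has mean at most $1$. Each summand is at most $m^4\eta$ and depends on the colors of four further triangles. These have at most twelve edges, and each of those edges lies in at most one triangle with $f$. So each summand is correlated with at most twelve summands, and the load has variance at most $12m^4\eta=o(1)$.

The expected total excess of the loads over $1$ is therefore $o(n^2)$. Lowering weights to remove this excess leaves fractional packings of the graphs $G_{\sigma\tau}$. Their combined weight never exceeds $N$, and its mean is $N-o(n^2)$.

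By Markov's and Chebyshev's inequalities, we can fix an outcome in which this weight is $N-o(n^2)$ and every color class of $u$ and of $v$ has at most $2n^2/m$ triangles. The packing theorem then gives packings $w_{\sigma\tau}$ of the graphs $G_{\sigma\tau}$ whose union $w$ has $N-o(n^2)$ triangles.

**Step 3. The path.**

For $\sigma=1,\dots,m$, remove the triangles of $u$ with color $\sigma$ and insert those of $\bigcup_\tau w_{\sigma\tau}$. The inserted triangles use only the edges just freed. The net losses of the $m$ rounds are thus nonnegative, and they add up to $o(n^2)$. So every packing on the way from $u$ to $w$ has at least $N-2n^2/m-o(n^2)$ triangles.

The same procedure, using the second color, leads from $v$ to $w$. Joining the two paths completes the proof. ∎
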